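# Trimming in Time: Minimax Theory for Partially Observed and Partially Contaminated Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-trimmed means discard whole curves, but a curve may be correct up to an unobserved onset time and wrong only afterwards. We find optimal procedures when the onset is independent of the clean curve and has a known law, and the later readings are arbitrary. For testing two equivalent laws, the minimax error for every sample size is determined exactly by a single-curve optimal stopping problem. On a finite grid, the minimax test cuts each curve at a data-dependent time. We then estimate the mean of Gaussian curves with known covariance. On a grid, with sufficiently replicated observation sets and contamination probability at most $\bar\epsilon<1/2$, a sum of trimmed means is minimax up to a constant free of the grid and the covariance. Its bias is governed by the prediction error at the onset. For Ornstein–Uhlenbeck fragments that fail an exponential time after they start, the mean can be estimated consistently however large the contaminated fraction is. For Hölder smoothness in $(3/2,2)$, at an interior point where the known density of starting times is positive and continuous, the minimax rate is $n^{-2/5}$, and we find the exact constant.

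**Keywords:** Trimmed mean; Partially observed functional data; Partial contamination; Optimal stopping; Minimax

## 1 Introduction

### 1.1 Background and Literature Review

Fraiman and Muniz (2001) defined the functional trimmed mean as the average of the deepest curves. Using the depth of Elías et al. (2023), Wang (2024) extended it to partially observed curves and studied its consistency. The evidence for its robustness comes from simulations of two kinds. Under *complete* contamination an outlier is wrong everywhere. Under *partial* contamination it is wrong only from a random time onward. In Wang's tables for the larger shift, partial contamination gives the trimmed mean its largest average error in every setting, up to one tie. This raises the question of what the best procedure for partial contamination is. The question also arises for failing instruments and for survey respondents who become careless partway through (Welz and Alfons, 2023).

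Existing theory does not use the order of time in this way. Park, Chen and Simpson (2022) study pointwise M-estimators for partially observed curves. Hu and Reingold (2021) and Ma et al. (2024) obtain optimal error rates with missing entries and arbitrary outliers. They measure contamination by the fraction of affected records, and that fraction must be below one half. In Kane et al. (2023) the readings arrive in time, but a fixed set of sources is corrupt throughout.

For complete contamination there is an exact theory. Huber (1965) showed that the minimax test clips the likelihood ratio of each observation, and Huber (1968) derived finite-sample minimax estimators from it. Huber and Strassen (1973) proved that least favorable pairs exist for alternating capacities. On finite sample spaces their theorem covers our model, but it does not give the form of the pair. Fauß, Zoubir and Poor (2021) survey the known explicit solutions. Work on robust *sequential* tests, such as Fauß, Zoubir and Poor (2020), starts from a cost of sampling. In our problem all readings are free and available at once, and optimal stopping arises from robustness alone.

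We assume throughout that the onset is independent of the clean curve and has a known law. The results are as follows.

1. For two equivalent laws, robust testing under partial contamination is equivalent to Wald's sequential testing problem, with the survival function of the onset as discount factor. This gives the exact minimax error for every $n$ and, on a grid, the minimax test (Theorem 1). Huber's test is the case in which the onset is $0$ or $\infty$.

2. For a linear trend in Brownian noise on the half-line, with exponential onset, we obtain an explicit estimator that is exactly minimax for every $n$ under Huber's criterion (Theorem 2).

3. For Gaussian curves on a grid with any known nonsingular covariance, we determine the minimax error of every linear functional of the mean up to a constant (Theorem 3). The upper bound needs replicated observation sets and contamination probability at most $\bar\epsilon<1/2$.

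4. For Ornstein–Uhlenbeck fragments with known design and a constant failure rate from the start of each fragment, the pointwise minimax rate over Hölder balls of order in $(3/2,2)$ is $n^{-2/5}$. We give the sharp constant and an estimator that attains it (Theorem 4). The proportion of contaminated curves may be arbitrarily close to one.

Several tools are borrowed. The least favorable pair is built by iterating Huber's one-step construction. The Brownian stopping problem is solved by the martingale method of Beibel and Lerche (1997). Lemma 3 uses an elementary case of the inequality of Burkholder and Gundy (1970). Decomposition into innovations is standard for monotone missing data (Robins and Rotnitzky, 1995), and the use of a hardest pair of means follows Donoho (1994).

### 1.2 Organization of the Paper

Section 2 sets out the model. Section 3 defines trimming in time and states Theorems 1–3. In place of a simulation study, Section 4 solves an Ornstein–Uhlenbeck model asymptotically. The proofs are in the appendix.

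## 2 Partially Observed and Partially Contaminated Functional Data

### 2.1 Basic Setting

A clean record $X$ consists of an observation set $\mathcal O$ and the values of a curve on it. Curves are càdlàg, and records take values in a standard Borel space. Let $\mathcal F_t$ be generated by $\mathcal O$ and the readings up to time $t\ge0$. We add an initial time $o$, before all readings, at which only $\mathcal O$ is known. Let $S$ be the survival function of a variable in $[0,\infty]$, and put $S(o)=1$.

**Definition 1** (Partial contamination). A record $Y$ is a *contamination* of $X\sim P$ if there is an onset $T$, independent of $X$ and with $\mathbb P(T>t)=S(t)$, such that $Y$ and $X$ have the same observation set and the same readings before $T$. The set of laws of such records is $\mathcal N(P)$.

The onset is not observed. From time $T$ on, the readings may depend in any way on $T$, on the observation set and on the clean curve. Lowering $S$ enlarges $\mathcal N(P)$, so our upper bounds remain valid if $S$ is only a lower bound on the survival function. Every $Q\in\mathcal N(P)$ satisfies
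$$
Q(A)\ge S(t)P(A)\qquad\text{for all }t\text{ and }A\in\mathcal F_t. \tag{2.1}
$$
Wang's complete contamination models lie in the neighborhood with $S(t)=1-q$. The partial contamination model lies in the one with $S(t)=1-qt$ on $[0,1]$.

### 2.2 Population Form

Let $P_0$ and $P_1$ be equivalent laws of a record, and let $L_t$ be the density of $P_1$ with respect to $P_0$ on $\mathcal F_t$. A *sequential rule* consists of a stopping time $\tau$ with finitely many values and an $\mathcal F_\tau$-measurable decision $D\in\{0,1\}$.

**Definition 2** (Value function). For $r>0$,
$$
V(r)=\sup_{\tau,D}\big\{r\,E_0[S(\tau);D=0]+E_1[S(\tau);D=1]\big\}
=\sup_\tau E_0\big[S(\tau)\max(r,L_\tau)\big].
$$

This is the value of a sequential test on one *clean* curve, where a correct decision at time $t$ earns $S(t)$. Summing (2.1) over the values of $\tau$ gives
$$
Q(D=j)\ge E_j[S(\tau);D=j]\qquad\text{for }Q\in\mathcal N(P_j). \tag{2.2}
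$$

### 2.3 Sample Form

We observe independent contaminated records $Y_1,\dots,Y_n$. Each may have its own pair $P_0,P_1$, its own $S$ and its own contamination. For tests $\varphi$ with values in $[0,1]$, put
$$
\mathcal V_n(r)=\sup_\varphi\Big\{r\inf_{H_0}E(1-\varphi)+\inf_{H_1}E\varphi\Big\},
$$
where $H_j$ states that each record has a law in its neighborhood $\mathcal N(P_j)$. Thus $2-\mathcal V_n(1)$ is the smallest possible sum of the two worst-case error probabilities.

For estimating a real quantity $\theta$ within a tolerance $a>0$, we use the criterion of Huber (1968):
$$
\mathcal R(\hat\theta,a)=\sup\max\big\{\mathbb P(\hat\theta>\theta+a),\ \mathbb P(\hat\theta<\theta-a)\big\}.
$$
The supremum is over all parameter values and all contaminations.

## 3 Trimming in Time and Related Theorems

### 3.1 Definition

Suppose first that there are finitely many stages $k=0,\dots,d$, where stage $0$ is the initial time $o$. Write $S_k$ for the survival probabilities and $s_k=S_{k+1}/S_k$, with $0/0=0$. Backward induction gives $V(r)=E_0\Gamma_0(r)$, where
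$$
\Gamma_d(r)=\max(r,L_d),\qquad C_k(r)=s_kE_0[\Gamma_{k+1}(r)\mid\mathcal F_k],\qquad \Gamma_k(r)=\max\{r,L_k,C_k(r)\}.
$$
For $k<d$ define the $\mathcal F_k$-measurable thresholds
$$
\underline r_k=\max\{r\in[0,L_k]:C_k(r)\le L_k\},\qquad \overline r_k=\inf\{r\ge L_k:C_k(r)\le r\},
$$
with $\inf\emptyset=\infty$. Put $\underline r_d=\overline r_d=L_d$. Fix versions for which $0<L_k<\infty$ and $\underline r_k\le L_k\le\overline r_k$ on every record.

**Definition 3** (Time-trimmed likelihood ratio). Put $\pi_d=L_d$ and
$$
\pi_k=\min\{\overline r_k,\max(\underline r_k,\pi_{k+1})\},\qquad k=d-1,\dots,0.
$$
The time-trimmed likelihood ratio is $\pi=\pi_0$.

Read forward in time, the rule intersects the intervals $[\underline r_k,\overline r_k]$. Once the intersection has at most one point, $\pi$ is determined and the rest of the curve is discarded. The form resembles the rule of Lepski (1990) for choosing a bandwidth.

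For Brownian noise the same role is played by an explicit statistic.

**Definition 4** (Trimmed midrange). For $w>0$ and a path $y$ on $[0,\infty)$ with $y(0)=0$, put
$$
M_w(y)=\sup_{s\ge0}\ \min\Big\{y(s)-w,\ \inf_{u\le s}y(u)+w\Big\}.
$$

The statistic lies in $[-w,w]$ and is nondecreasing in $y$. For a continuous path whose range reaches length $2w$, it is the midpoint of the range at the first time this happens.

### 3.2 Minimax Results

#### 3.2.1 The Case of Two Hypotheses

**Theorem 1.** *Suppose that the two clean laws of each record are equivalent, and let $V_i$ be the value function of record $i$.*

*(a) There are independent variables $\Lambda_i\ge0$ of mean one, unique in law, such that $E\max(r,\Lambda_i)=V_i(r)$ for all $r>0$. In discrete or continuous time, for every $n$ and $r>0$,*
$$
\mathcal V_n(r)=E\max(r,\Lambda_1\cdots\Lambda_n).
$$

*(b) Suppose that there are finitely many stages. For each record there are $Q_j^*\in\mathcal N(P_j)$ with $dQ_1^*=\pi\,dQ_0^*$, such that $\pi$ is stochastically largest over $\mathcal N(P_0)$ at $Q_0^*$ and stochastically smallest over $\mathcal N(P_1)$ at $Q_1^*$. At every level, the Neyman–Pearson test based on $\prod_i\pi(Y_i)$ maximizes the worst-case power. The two neighborhoods of a record intersect if and only if $V(1)=1$.*

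#### 3.2.2 The Case of a Linear Trend

For $a,\lambda>0$, define $\gamma$ and $w$ by
$$
\gamma=\sqrt{a^2+2\lambda},\qquad \tanh(\gamma w)=a/\gamma. \tag{3.1}
$$
Let $\xi_{a,\lambda}$ have density proportional to $e^{-ax}\cosh(\gamma x)$ on $[-w,w]$.

**Theorem 2.** *Let $X(t)=\theta t+W(t)$ for $t\ge0$, where $W$ is a standard Brownian motion and $\theta\in\mathbb R$. Let $S(t)=e^{-\lambda t}$. For every $n$ and $a>0$, the estimator*
$$
\hat\theta=\sup\Big\{\vartheta:\sum_{i=1}^nM_w\big(t\mapsto Y_i(t)-\vartheta t\big)>0\Big\}
$$
*minimizes $\mathcal R(\cdot,a)$ over all estimators. The minimum is $p_n(a)=\mathbb P(\xi_1+\dots+\xi_n>0)$, where the $\xi_i$ are independent copies of $\xi_{a,\lambda}$. For fixed $\lambda,z>0$ and $a=(12\lambda^2z^2/n)^{1/4}$, we have $p_n(a)\to\Phi(-z)$.*

Every curve in this model eventually becomes an outlier. If the onsets were observed, the rate would be $n^{-1/2}$. Not observing them reduces it to $n^{-1/4}$.

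#### 3.2.3 The Case of an Arbitrary Mean Function and Covariance

We make two assumptions.

**H1.** The clean curves are $N(\mu,\Sigma)$ on a grid of $d$ points, with $\mu\in\mathbb R^d$ arbitrary and $\Sigma$ known and nonsingular. The sets $\mathcal O_1,\dots,\mathcal O_J$ cover the grid. Group $j$ consists of $n_j\ge1$ curves observed on $\mathcal O_j$, with onsets distributed as $T_j$.

**H2.** For some $\bar\epsilon<\alpha<1/2$, we have $\mathbb P(T_j\le\max\mathcal O_j)\le\bar\epsilon$ for all $j$, and $\sum_j\exp\{-(\alpha-\bar\epsilon)^2n_j/2\}\le1/20$.

For a vector $c_j$ supported on $\mathcal O_j$, the expected prediction error at the onset is
$$
B_j(c_j)=E\Big[\operatorname{sd}\big(c_j^\top X\mid T_j,\ X(t):t\in\mathcal O_j,\ t<T_j\big)\Big].
$$
For a target $c^\top\mu$, put
$$
\Delta(c)=\min_{c_1+\dots+c_J=c}\bigg\{\Big(\sum_j\frac{\operatorname{Var}(c_j^\top X)}{n_j}\Big)^{1/2}+\sum_jB_j(c_j)\bigg\}, \tag{3.2}
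$$
where each $c_j$ is supported on $\mathcal O_j$. This is a second-order cone program.

To build the estimator, take a minimizer in (3.2). Let $A_j$ be the lower triangular matrix that maps $X_{\mathcal O_j}$ to its standardized innovations, and write $c_j^\top X=u_j^\top A_jX_{\mathcal O_j}$. For $l=1,2,\dots$, let $u_{jl}$ retain the coordinates of $u_j$ at those times $t$ for which $2^{-l-1}<\mathbb P(T_j\le t)\le2^{-l}$. Let $u_{j\infty}$ retain those for which $\mathbb P(T_j\le t)=0$. The estimator is
$$
\hat\theta_c=\sum_{j,l}\operatorname{TM}_\alpha\big\{u_{jl}^\top A_jY_i:\ i\text{ in group }j\big\}.
$$
Here $\operatorname{TM}_\alpha$ is the ordinary trimmed mean that removes $\lfloor\alpha n_j\rfloor$ values at each end.

**Theorem 3.**

*(a) Under H1 and H2, for every $\mu$ and every contamination, $|\hat\theta_c-c^\top\mu|\le C\Delta(c)$ with probability at least $0.9$. The constant $C$ depends only on $\alpha$ and $\bar\epsilon$.*

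*(b) Under H1, every estimator of $c^\top\mu$ has error at least $\Delta(c)/2$ with probability greater than $0.3$, for some $\mu$ and some contamination.*

*(c) Assume H1 and $\mathbb P(T_j\le\max\mathcal O_j)\le1/4$ for all $j$. Let $Q_j$ be any contaminated law for group $j$. Call $\nu\in\mathbb R^d$ deep if, for all $j$ and $t\in\mathcal O_j$, its restriction to $\mathcal O_j\cap[0,t]$ has population Tukey depth at least $\mathbb P(T_j>t)/2$ under $Q_j$. Then $\mu$ is deep. With an absolute constant $C$, every deep $\nu$ satisfies*
$$
|c^\top(\nu-\mu)|\le C\min_{c_1+\dots+c_J=c}\sum_jB_j(c_j)\qquad\text{for all }c.
$$

By (b), the bias in (c) has the best possible order. Thus, at the population level, that order is attainable without knowing $\Sigma$.

For complete curves satisfying H1 and H2, the minimax error of $\mu(t)$ has order
$$
\frac{\operatorname{sd}X(t)}{\sqrt n}+E\operatorname{sd}\big(X(t)\mid T,\ X(s):s<T\big).
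$$
An estimator that uses only the readings at time $t$ must pay $\mathbb P(T\le t)\operatorname{sd}X(t)$ in place of the second term, by (b) on a one-point grid. This can be larger by an arbitrary factor.

## 4 The Ornstein–Uhlenbeck Model

### 4.1 Model Setup

We use the exponential covariance of the simulations in Wang (2024). Unlike those simulations, we measure the onset from the start of each fragment, as for an instrument that is correct when switched on. Fix $t_0\in(0,1)$.

**H3.** The clean curve on $[0,1]$ is Gaussian with mean $\mu$ and known covariance $\sigma^2e^{-\rho|s-t|}$, where $\sigma,\rho>0$. For fixed $R>0$ and $\beta\in(1/2,1)$, the mean ranges over all functions with $|\mu|\le R$, $|\mu'|\le R$ and $|\mu'(s)-\mu'(t)|\le R|s-t|^\beta$.

**H4.** The observation set is an interval $[U,U']$ independent of the curve. The start $U$ has a known density $f$, positive and continuous at $t_0$. Fragments that start in some neighborhood of $t_0$ have length at least $s_0>0$. The onset occurs after an exponential time with known rate $\lambda>0$, counted from $U$ and independent of the curve and the interval.

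This is Definition 1 with time measured from $U$. For $z>0$, put
$$
b=\Big(\frac{15z^2}{8nf(t_0)\lambda^2\rho^2}\Big)^{1/5},\qquad
a_n=\sigma\lambda\rho\,b^2=\sigma(\lambda\rho)^{1/5}\Big(\frac{15z^2}{8nf(t_0)}\Big)^{2/5}.
$$
Let $\kappa=\sigma\sqrt{2\rho}$ and $k(u)=(1-|u-t_0|/b)_+$, and define
$$
K(u)=\frac{3k(u)^2}{2b},\qquad G(u)=\frac{\operatorname{sgn}(t_0-u)\,k(u)^3}{2},\qquad w(u)=b\,k(u)\sqrt{\rho/2}.
$$
For each curve with $|U_i-t_0|<b$, form the whitened path
$$
Z_i(s)=\frac1\kappa\Big\{Y_i(U_i+s)-Y_i(U_i)+\rho\int_{U_i}^{U_i+s}Y_i(t)\,dt\Big\}, \tag{4.1}
$$
held constant after $s_0$. Its trimmed midrange gives the slope estimate
$$
\hat m_i=\frac{3\kappa}{2w(U_i)^2}M_{w(U_i)}(Z_i)-\rho Y_i(U_i).
$$
With sums taken over these curves, the *time-trimmed mean* is
$$
\hat\mu_n(t_0)=\frac{\sum_i\{K(U_i)Y_i(U_i)+G(U_i)\hat m_i\}/f(U_i)}{\sum_iK(U_i)/f(U_i)}.
$$
It is set to zero if there are no such curves.

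### 4.2 Minimax Risk and Analysis

**Theorem 4.** *Under H3 and H4, for estimation of $\mu(t_0)$ and every $z>0$,*
$$
\lim_{n\to\infty}\ \inf_{\tilde\mu}\mathcal R(\tilde\mu,a_n)=\lim_{n\to\infty}\mathcal R\big(\hat\mu_n(t_0),a_n\big)=\Phi(-z),
$$
*where the infimum is over all estimators.*

The theorem holds for every fixed $\lambda$, so nearly all curves may be contaminated. An average over a fraction $1-\alpha$ of the curves breaks down at $t_0$ once more than $\alpha n$ curves are contaminated there.

Neither the rate nor the constant depends on $R$ or $\beta$. Keeping only the first readings, which are certainly clean, gives the slower regression rate $n^{-(1+\beta)/(3+2\beta)}$ (Stone, 1980). The optimal estimator also uses a short initial piece of each curve, of length $O_P(n^{-2/5})$, whose end is chosen by the curve itself.

We have not treated adaptation to an unknown onset law, or onsets that depend on the clean curve.

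## References

Beibel, M. and Lerche, H. R. (1997). A new look at optimal stopping problems related to mathematical finance. *Statist. Sinica* 7, 93–108.

Burkholder, D. L. and Gundy, R. F. (1970). Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.* 124, 249–304.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Elías, A., Jiménez, R., Paganoni, A. M. and Sangalli, L. M. (2023). Integrated depths for partially observed functional data. *J. Comput. Graph. Statist.* 32, 341–352.

Fauß, M., Zoubir, A. M. and Poor, H. V. (2020). Minimax optimal sequential hypothesis tests for Markov processes. arXiv:1811.04286.

Fauß, M., Zoubir, A. M. and Poor, H. V. (2021). Minimax robust detection: classic results and recent advances. arXiv:2105.09836.

Fraiman, R. and Muniz, G. (2001). Trimmed means for functional data. *Test* 10, 419–440.

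Hu, L. and Reingold, O. (2021). Robust mean estimation on highly incomplete data with arbitrary outliers. arXiv:2008.08071.

Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1753–1758.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1, 251–263.

Kane, D. M., Diakonikolas, I., Xiao, H. and Liu, S. (2023). Online robust mean estimation. arXiv:2310.15932.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond Missing (Completely) at Random. arXiv:2410.10704.

Park, Y., Chen, X. and Simpson, D. G. (2022). Robust inference for partially observed functional response data. arXiv:2002.08560.

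Robins, J. M. and Rotnitzky, A. (1995). Semiparametric efficiency in multivariate regression models with missing data. *J. Amer. Statist. Assoc.* 90, 122–129.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1348–1360.

Wang, Y. (2024). Trimmed mean for partially observed functional data. arXiv:2408.13062.

Welz, M. and Alfons, A. (2023). When respondents don't care anymore: identifying the onset of careless responding. arXiv:2303.07167.

## Appendix A. Proof of the Minimax Results

### A.1 Proof of Theorem 1

In this subsection a stage may consist of a whole segment of readings.

**Lemma 1.** *With finitely many stages, every law $Q$ that satisfies (2.1) belongs to $\mathcal N(P)$.*

**Proof.** Let $\nu_k$ be the restriction of $Q-S_kP$ to $\mathcal F_k$. Then $\nu_k\ge0$ and $\nu_0=0$. Take $T$ independent of $X$ with $\mathbb P(T>k)=S_k$, and build $Y$ stage by stage. On $\{T>k\}$, copy stage $k$ from $X$. On $\{T\le k\}$, draw it from the conditional law of $\nu_k$ given the earlier stages.

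Suppose that the law of $Y$ through stage $k-1$, restricted to $\{T\le k-1\}$, is $\nu_{k-1}$. Restricted to $\{T\le k\}$, it is then $\nu_{k-1}+(S_{k-1}-S_k)P$, which equals $\nu_k$ on $\mathcal F_{k-1}$. Hence the law through stage $k$ on this event is $\nu_k$. By induction, $Y$ has law $S_dP+\nu_d=Q$. ∎

**Proof of (b).** We construct variables $q_k\ge0$ such that, for all $r\ge0$,
$$
E_0[q_k\max(r,\pi_k)\mid\mathcal F_k]=\Gamma_k(r), \tag{A.1}
$$
and, for $k<d$,
$$
q_k\ge s_kq_{k+1},\qquad q_k\pi_k\ge s_kq_{k+1}\pi_{k+1}. \tag{A.2}
$$
Start with $q_d=1$. Given $q_{k+1}$, we have $C_k(r)=s_kE_0[q_{k+1}\max(r,\pi_{k+1})\mid\mathcal F_k]$. Using a regular conditional law, $C_k$ is continuous and nondecreasing, $C_k(0)=s_kL_k$, and $C_k(r)/r$ decreases to $s_k$. We treat two $\mathcal F_k$-measurable cases.

*Case 1: $C_k(L_k)\le L_k$.* Then $\underline r_k=\overline r_k=\pi_k=L_k$. The two monotonicity properties give $\Gamma_k(r)=\max(r,L_k)$. Put
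$$
q_k=s_kq_{k+1}\max(1,\pi_{k+1}/L_k)+1-C_k(L_k)/L_k.
$$
Its conditional mean is one, and (A.1) and (A.2) follow.

*Case 2: $C_k(L_k)>L_k$.* Then $\underline r_k<L_k<\overline r_k$, $C_k(\underline r_k)=L_k$ and $C_k(\overline r_k)/\overline r_k=1$. If $\overline r_k=\infty$, then $s_k=1$ and the last identity holds as a limit. Put
$$
q_k=s_kq_{k+1}\max(1,\pi_{k+1}/\overline r_k),\qquad\text{so that}\qquad q_k\pi_k=s_kq_{k+1}\max(\underline r_k,\pi_{k+1}).
$$
This gives (A.2). The left side of (A.1) equals $L_k$ for $r\le\underline r_k$, equals $r$ for $r\ge\overline r_k$, and equals $C_k(r)$ in between. In each range this value is $\Gamma_k(r)$.

Taking $r=0$ and $r\to\infty$ in (A.1) gives $E_0[q_k\pi_k\mid\mathcal F_k]=L_k$ and $E_0[q_k\mid\mathcal F_k]=1$. So $dQ_0^*=q_0\,dP_0$ and $dQ_1^*=q_0\pi\,dP_0$ are probability measures. Iterating (A.2) gives $q_0\ge S_kq_k$ and $q_0\pi\ge S_kq_k\pi_k$. Conditioning on $\mathcal F_k$ proves (2.1), so $Q_j^*\in\mathcal N(P_j)$ by Lemma 1. Also, by (A.1),
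$$
rQ_0^*(\pi\le r)+Q_1^*(\pi>r)=V(r). \tag{A.3}
$$

Fix $r>0$. Let $\tau$ be the first $k$ with $r\notin[\underline r_k,\overline r_k)$, and put $D=\mathbf 1\{r<\underline r_\tau\}$. Definition 3 shows that $D=\mathbf 1\{\pi>r\}$ on every record. Before $\tau$ we have $\Gamma_k(r)=C_k(r)$. At $\tau$, the value $\Gamma_\tau(r)$ is $L_\tau$ if $D=1$ and $r$ if $D=0$. The rule is therefore optimal:
$$
rE_0[S_\tau;D=0]+E_1[S_\tau;D=1]=V(r).
$$
Comparison with (A.3) shows that $Q_0^*$ and $Q_1^*$ both attain equality in (2.2). This is the asserted stochastic ordering.

The ordering passes to products of independent positive variables. The Neyman–Pearson tests between the products of the $Q_j^*$ therefore have their largest errors at those products, where they are also optimal. This proves minimaxity. It also proves (a) for finitely many stages, with $\Lambda_i$ distributed as $\pi$ under $Q_0^*$.

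Finally, (A.3) shows that $V(1)-1$ is the total variation distance between $Q_0^*$ and $Q_1^*$. So $V(1)=1$ gives a common law. Conversely, a common law forces $\mathcal V_1(1)=1$, and $\mathcal V_1=V$.

**Proof of (a).** The function $V$ is convex and nondecreasing. It satisfies $\max(r,1)\le V(r)\le E_0\max(r,dP_1/dP_0)$, so $V(0+)=1$ and $V(r)-r\to0$ as $r\to\infty$. Its right derivative is thus the distribution function of a variable $\Lambda$ with the stated properties, and the law of $\Lambda$ is unique.

Fix $\eta=1/m$ with $m$ an integer. Define stages by $\mathcal G_0=\mathcal F_o$ and
$$
\mathcal G_k=\sigma\big(\mathcal F_t:S(t)>1-k\eta\big),\qquad 1\le k\le m+1.
$$
Give these stages the survival probabilities $S_k^-=(1-k\eta)_+$ or $S_k^+=1-(k-1)\eta$, with $S_0^\pm=1$. The corresponding neighborhoods satisfy $\mathcal N^+\subset\mathcal N\subset\mathcal N^-$. The first inclusion holds because the survival function has been raised. The second follows from (2.1), the monotone class theorem and Lemma 1. Hence $\mathcal V_n^-\le\mathcal V_n\le\mathcal V_n^+$.

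The value functions satisfy
$$
V^-\le V\le V^+\le V^-+\eta(1+r).
$$
The last inequality holds because $S_k^+-S_k^-\le\eta$. The middle one follows from $V\le\mathcal V_1\le\mathcal V_1^+=V^+$, using (2.2). For the first, replace $\mathcal G_k$ by $\mathcal F_{t_k}$, where $t_1\le\dots\le t_{m+1}$ and $S(t_k)>1-k\eta$. The resulting value is at most $V$. As each $\mathcal F_{t_k}$ increases to $\mathcal G_k$, this value tends to $V^-$, by $L^1$ martingale convergence in the finite backward recursion.

Since $E\max(r,c\Lambda)=cV(r/c)$ for $c>0$, the quantity $E\max(r,\prod_i\Lambda_i)$ is nondecreasing in each $V_i$. It therefore also lies between $\mathcal V_n^-(r)$ and $\mathcal V_n^+(r)$. Replacing one factor at a time in the same identity shows that these two bounds differ by at most $n\eta(1+r)$. Let $\eta\to0$. ∎

We record a consequence of this monotonicity. Suppose that $V_i(r)\le E\max(r,\tilde\Lambda_i)$ for all $r$, where the $\tilde\Lambda_i\ge0$ are independent with mean one. Then every test satisfies
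$$
\sup_{H_0}E\varphi+\sup_{H_1}E(1-\varphi)\ \ge\ E\min\Big(1,\prod_i\tilde\Lambda_i\Big). \tag{A.4}
$$

### A.2 Proof of Theorem 2

Let $|x|<w$, and suppose that $y$ is continuous until it first leaves $(x-w,x+w)$. Definition 4 shows that, whatever $y$ does afterwards,
$$
\text{exit at the top}\ \Rightarrow\ M_w(y)\ge x,\qquad \text{exit at the bottom}\ \Rightarrow\ M_w(y)\le x. \tag{A.5}
$$

The distribution function of $\xi=\xi_{a,\lambda}$ is
$$
F(x)=e^{a(w-x)}\frac{\sinh\gamma(w+x)}{\sinh2\gamma w},\qquad |x|\le w.
$$
Indeed, $F(-w)=0$, $F(w)=1$, and (3.1) makes $F'$ proportional to $e^{-ax}\cosh\gamma x$. The density of $-\xi$ with respect to that of $\xi$ is $e^{2ax}$.

Put $V_{a,\lambda}(r)=E\max(r,e^{2a\xi})$. For $r=e^{2ax}$ with $|x|\le w$, this equals $rF(x)+F(-x)$. Hence $V_{a,\lambda}(r)=\sqrt r\,\psi_{a,\lambda}(\tfrac12\log r)$, where
$$
\psi_{a,\lambda}(y)=\begin{cases}e^{aw}\cosh(\gamma y/a)/\cosh(\gamma w),&|y|\le aw,\\ e^{|y|},&|y|>aw.\end{cases}
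$$
By (3.1), $\psi_{a,\lambda}$ is $C^1$ and piecewise $C^2$, and $e^{ax}/\cosh\gamma x$ is largest at $x=w$. Also $\sinh\gamma w=a/\sqrt{2\lambda}$, so $w\le a/(2\lambda)$. Therefore
$$
e^{|y|}\le\psi_{a,\lambda}(y)\le e^{|y|+a^2/(2\lambda)},\qquad \psi_{a,\lambda}''\le(1+2\lambda/a^2)\,\psi_{a,\lambda}\quad\text{a.e.} \tag{A.6}
$$
As $a\to0$ with $\lambda$ fixed, we have $w\sim a/(2\lambda)$, $E\xi\sim-aw^2/3$ and $\operatorname{Var}\xi\sim w^2/3$. Thus
$$
|2a\xi|\le\frac{a^2}{\lambda},\qquad E(2a\xi)\sim-\frac{a^4}{6\lambda^2},\qquad \operatorname{Var}(2a\xi)\sim\frac{a^4}{3\lambda^2}. \tag{A.7}
$$
For $a=0$ we put $\xi=0$.

**Lemma 2.** *Let $P_0$ and $P_1$ be Brownian laws on a bounded interval with deterministic drifts $-g$ and $g$, and let $S(s)=e^{-\lambda s}$. Suppose that $|g|\le\bar a$. Then $V\le V_{\bar a,\lambda}$. If moreover $|g|\le a$ on $[0,s_1]$, $0<\lambda'<\lambda$ and $(\lambda-\lambda')s_1\ge\bar a^2/(2\lambda)$, then $V\le V_{a,\lambda'}$.*

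**Proof.** We may assume $a,\bar a>0$, since the remaining cases follow by continuity. Under Wiener measure, put $N_s=\int_0^sg\,dW-\frac12\log r$ and $v_s=\int_0^sg^2$. By Girsanov's theorem,
$$
V(r)=\sqrt r\,\sup_\tau E\exp\big(-\lambda\tau-v_\tau/2+|N_\tau|\big).
$$
By Itô's formula and (A.6), the process $e^{-\lambda s-v_s/2}\psi_{\bar a,\lambda}(N_s)$ is a nonnegative supermartingale that dominates this reward. Optional stopping gives the first claim.

For the second claim, use the process $e^{-\lambda's-v_s/2}\psi_{a,\lambda'}(N_s)$ for $s<s_1$, and the previous process from $s_1$ on. By (A.6) and the condition on $s_1$, the jump at $s_1$ is not upward. The result is again a dominating supermartingale. ∎

**Proof of Theorem 2.** Let $\tau_x$ be the exit time from $(x-w,x+w)$ of a Brownian motion with drift $-a$. Girsanov's theorem and the standard two-sided exit formula give
$$
E[e^{-\lambda\tau_x};\ \text{exit at the bottom}]=F(x).
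$$
This is the probability of a bottom exit before the onset. By (A.5), $M_w$ is stochastically at most $\xi$ under every contamination of this law. In the same way, under drift $a$ it is stochastically at least $-\xi$.

The sum that defines $\hat\theta$ is nonincreasing in $\vartheta$. If $\hat\theta>\theta+a$, the sum is positive at $\theta+a$, where the clean drift is $-a$. If $\hat\theta<\theta-a$, it is nonpositive at $\theta-a$, where the clean drift is $a$. Each event therefore has probability at most $p_n(a)$.

For the lower bound, take $a'>a$ and test $\theta=-a'$ against $\theta=a'$. For curves restricted to $[0,H]$, Lemma 2 and (A.4) bound the sum of the worst-case errors from below by $2p_n(a')$. A contamination of the restricted curves extends to the half-line by holding $Y_i$ constant after $H$ whenever $T_i\le H$. This applies to all curves outside an event of probability at most $ne^{-\lambda H}$. Letting $H\to\infty$ gives the same bound for unrestricted curves.

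Apply this bound to the test $\mathbf 1\{\tilde\theta>0\}$, where $\tilde\theta$ is any estimator. It gives $\mathcal R(\tilde\theta,a)\ge p_n(a')$. Now let $a'\downarrow a$. The limit of $p_n$ follows from (A.7) and the central limit theorem. ∎

### A.3 Proof of Theorem 3

Fix a group, and let $\epsilon_k$ be the probability that the onset has occurred by its $k$th observation time, with $\epsilon_0=0$. The innovations are independent with unit variance. Writing $u_{j,\ge k}$ for the coordinates of $u_j$ from the $k$th on, we get
$$
B_j(c_j)=\sum_k(\epsilon_k-\epsilon_{k-1})\|u_{j,\ge k}\|=\int_0^1\big\|(u_{j,k})_{k:\epsilon_k>x}\big\|\,dx\ \ge\ \frac14\sum_l2^{-l}\|u_{jl}\|. \tag{A.8}
$$
The inequality follows by integrating over the disjoint intervals $(2^{-l-2},2^{-l-1})$.

**Proof of (a).** Consider first the estimator computed from the clean curves. It is unbiased by symmetry, and its terms are independent. A trimmed mean that removes $g$ of $n$ values at each end has squared gradient norm $1/(n-2g)$ almost everywhere. By the Gaussian Poincaré inequality, the total variance is at most
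$$
\frac1{1-2\alpha}\sum_j\frac{\|u_j\|^2}{n_j}\le\frac{\Delta(c)^2}{1-2\alpha}.
$$

Let $\mathcal E$ be the event that, in every group $j$, at most $(\alpha+\bar\epsilon)n_j/2$ onsets occur by time $\max\mathcal O_j$. By Hoeffding's inequality and H2, $\mathbb P(\mathcal E)\ge0.95$.

Fix $(j,l)$, and write $n=n_j$ and $g=\lfloor\alpha n\rfloor$. Let $x_i$ be the clean values in this term. Let $N$ count the onsets that occur by the last time in block $l$. Then $N$ is independent of the $x_i$ and $EN\le2^{-l}n$. Since $A_j$ is lower triangular, at most $N$ of the values are altered.

On $\mathcal E$ we have $N\le g$, and each retained order statistic lies between $x_{(i-N)}$ and $x_{(i+N)}$. When these shifts are summed, each spacing is counted at most $N$ times. So the trimmed mean changes by at most
$$
\frac{N}{n-2g}\big(x_{(n-g+N)}-x_{(g+1-N)}\big)\le\frac N{n-2g}\cdot\frac{\sum_i|x_i-Ex_i|}{g+1-N}.
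$$
On $\mathcal E$, $g+1-N\ge(\alpha-\bar\epsilon)n/2$. The expected change on $\mathcal E$ is thus at most
$$
\frac{2\cdot2^{-l}\|u_{jl}\|}{(1-2\alpha)(\alpha-\bar\epsilon)}.
$$
By (A.8), the sum of these bounds is at most a constant times $\Delta(c)$. The inequalities of Markov and Chebyshev complete the proof. ∎

**Lemma 3.** *Let $S_k=1-\epsilon_k$. If $\|y_{\le k}\|\le\epsilon_k$ for all $k$, then $N(0,I)$ and $N(y,I)$ have a common contamination.*

**Proof.** Give each law prior probability $1/2$. Let $\Pi_k$ be the posterior probability of the second law, and put $m_k=2\Pi_k-1$ and $v_k=\|y_{\le k}\|^2$. Under the mixture,
$$
V(1)=\sup_\tau E[S_\tau(1+|m_\tau|)]\le1+\sup_\tau E[\,|m_\tau|-\epsilon_\tau].
$$
Given $\mathcal F_{k-1}$, the laws of the next log odds under the two hypotheses differ by a shift of $y_k^2$. The logistic function is $\frac14$-Lipschitz, so
$$
\operatorname{Var}(\Pi_k\mid\mathcal F_{k-1})=\Pi_{k-1}(1-\Pi_{k-1})\big(E_1[\Pi_k\mid\mathcal F_{k-1}]-E_0[\Pi_k\mid\mathcal F_{k-1}]\big)\le y_k^2/16.
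$$
The sequence $v_k$ is deterministic and nondecreasing. With $0/0=0$, it follows that
$$
E\frac{m_\tau^2}{\sqrt{v_\tau}}\le E\sum_{k\le\tau}\frac{v_k-v_{k-1}}{4\sqrt{v_k}}\le\frac12E\sqrt{v_\tau}.
$$
By the Cauchy–Schwarz inequality, $E|m_\tau|\le E\sqrt{v_\tau}\le E\epsilon_\tau$. Thus $V(1)=1$, and Theorem 1(b) applies. ∎

**Proof of (b).** Regard the two terms in (3.2) as functions of $(u_j)$. The first is the support function of
$$
\mathcal K_1=\Big\{(z_j):\sum_jn_j\|z_j\|^2\le1\Big\}.
$$
By (A.8), the second is the support function of a compact convex set $\mathcal K_2$. It consists of the vectors $(y_j)$ with $y_j=\sum_k(\epsilon_k-\epsilon_{k-1})e_k$, where $\|e_k\|\le1$ and $e_k$ vanishes before coordinate $k$. Here $\epsilon_k$ and $e_k$ depend on $j$. Every such $y_j$ satisfies the hypothesis of Lemma 3.

The function $\Delta$ is a norm. Choose $h\in\mathbb R^d$ with $h^\top c=\Delta(c)$ and $h^\top c'\le\Delta(c')$ for all $c'$. The linear form $\sum_ju_j^\top A_jh_{\mathcal O_j}$ is then bounded by the sum of the two support functions. Hence
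$$
A_jh_{\mathcal O_j}=y_j+z_j\qquad\text{for some }(y_j)\in\mathcal K_2,\ (z_j)\in\mathcal K_1.
$$

We may work with innovations, because $A_j$ and its inverse are lower triangular. By Lemma 3, there is a mechanism $\mathsf K_j$ that contaminates $N(y_j,I)$ into a member of $\mathcal N(N(0,I))$. By a mechanism we mean a conditional law of $Y$ given $(X,T)$. Since Gaussian shifts are equivalent, $\mathsf K_j$ is also a valid contamination of $N(y_j+z_j,I)$.

Under $\mu=0$ the data can therefore be the outputs of $\mathsf K_j$ applied to $N(y_j,I)$. Under $\mu=h$ they can be the outputs of the same $\mathsf K_j$ applied to $N(y_j+z_j,I)$. The two input samples are at Mahalanobis distance at most one. Every test thus errs with probability at least $\Phi(-1/2)>0.3$ under one of the two hypotheses. The two targets differ by $\Delta(c)$, which proves (b). ∎

**Proof of (c).** Every closed halfspace containing the restriction of $\mu$ has clean probability at least $1/2$. By (2.1), $\mu$ is deep.

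Let $\nu$ be deep, and put $y_j=A_j(\nu-\mu)_{\mathcal O_j}$ and $\delta_k=\|y_{j,\le k}\|$. Some closed halfspace in the first $k$ coordinates contains the restriction of $\nu$ and has clean probability $\Phi(-\delta_k)$. Hence
$$
(1-\epsilon_k)/2\le(1-\epsilon_k)\Phi(-\delta_k)+\epsilon_k.
$$
So $\Phi(\delta_k)-1/2\le\epsilon_k/(1-\epsilon_k)\le1/3$, and therefore $\delta_k\le C_0\epsilon_k$ for an absolute constant $C_0$. For any decomposition of $c$, (A.8) gives
$$
|c^\top(\nu-\mu)|\le\sum_{j,l}|u_{jl}^\top y_j|\le C_0\sum_{j,l}2^{-l}\|u_{jl}\|\le4C_0\sum_jB_j(c_j).\qquad∎
$$

### A.4 Proof of Theorem 4

Given $U=u$, the transform (4.1) of a clean curve is a standard Brownian motion with drift
$$
m(s)=(\mu'+\rho\mu)(u+s)/\kappa,
$$
and it is independent of $X(u)$. This is the stochastic differential equation of the Ornstein–Uhlenbeck process.

**Lemma 4.** *Let $Z^0$ be a Brownian motion with deterministic drift $m$, where $|m|\le R'$ and $|m(s)-m(0)|\le R's^\beta$ for some $\beta>1/2$. Let $T$ be an independent exponential time with rate $\lambda$, and let $Z$ agree with $Z^0$ before $\min(T,s_0)$. As $w\to0$, uniformly in $m$ and in the contamination:*

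*(i) $M_w(Z^0)/w$ converges in law to the uniform distribution on $[-1,1]$, and $\mathbb P\{M_w(Z)\ne M_w(Z^0)\}\to0$;*

*(ii) $\big|EM_w(Z)-\tfrac23m(0)w^2\big|\le\tfrac23\lambda w^3(1+o(1))$.*

**Proof.** For $|x|<w$, let $\tau_x$ be the exit time of $Z^0$ from $(x-w,x+w)$, and let $p_x$ be the probability of exit at the top. All these times are at most the exit time $\tau^*$ from $(-2w,2w)$.

Rescale space by $w$ and time by $w^2$. The drift becomes $O(w)$, so $\tau^*/w^2$ has uniformly exponential tails. By Girsanov's theorem, the law of the rescaled path stopped at $\tau^*$ converges in total variation to its driftless counterpart. Expectations of functionals bounded by a fixed polynomial in $\tau^*/w^2$ therefore converge uniformly.

Without drift, $p_x=(w-x)/(2w)$, so $M_w$ is uniform by (A.5). Also by (A.5), $M_w(Z)=M_w(Z^0)$ when $\tau^*<\min(T,s_0)$. This proves (i).

By (A.5), $EM_w(Z^0)=-w+\int_{-w}^wp_x\,dx$. Moreover $EZ^0(\tau_x)=x-w+2wp_x$. Optional stopping then gives
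$$
EM_w(Z^0)=\frac1{2w}\int_{-w}^wEZ^0(\tau_x)\,dx=\frac{m(0)}{2w}\int_{-w}^wE\tau_x\,dx+O(w^{2+2\beta}).
$$
Itô's formula for $(Z^0-x)^2$ gives
$$
E\tau_x=w^2-x^2-2E\int_0^{\tau_x}(Z^0(s)-x)\,m(s)\,ds=w^2-x^2-2m(0)w^3\chi(x/w)+o(w^3).
$$
Here $\chi$ is the corresponding expectation for driftless Brownian motion with $w=1$. It is odd by symmetry, so its integral vanishes. Since $\beta>1/2$, we obtain
$$
EM_w(Z^0)=\tfrac23m(0)w^2+o(w^3).
$$

For the contaminated path, (A.5) and the independence of $T$ give
$$
\mathbb P\{M_w(Z)>x\}\le p_x+\lambda E[\tau_x;\ \text{exit at the bottom}]+\mathbb P(\tau^*\ge s_0).
$$
Without drift, symmetry shows that the integral over $x$ of $E[\tau_x;\ \text{exit at the bottom}]$ is half of $\int_{-w}^w(w^2-x^2)\,dx$, namely $\frac23w^3$. With drift it is $\frac23w^3(1+o(1))$. The last term is exponentially small. Integrating over $x$ gives the upper half of (ii). The lower half follows in the same way from exits at the top. ∎

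**Upper bound.** Put
$$
\zeta_i=\frac{K(U_i)\{Y_i(U_i)-\mu(t_0)\}+G(U_i)\hat m_i}{f(U_i)}
$$
when $|U_i-t_0|<b$, and $\zeta_i=0$ otherwise. The error of $\hat\mu_n(t_0)$ is $n^{-1}\sum_i\zeta_i$ divided by $n^{-1}\sum_iK(U_i)/f(U_i)$. The divisor tends to one in probability, because $\int K=1$ and $nb\to\infty$.

Apply Lemma 4 conditionally on $U_i=u$, extending the clean whitened path beyond $s_0$ with constant drift. Uniformly in $u$, $\mu$ and the contamination,
$$
|E(\hat m_i\mid U_i=u)-\mu'(u)|\le\kappa\lambda w(u)(1+o(1)).
$$
Away from $t_0$ we have $G'=K$, and $G$ jumps by $-1$ at $t_0$. Integration by parts gives $\int(K\mu+G\mu')=\mu(t_0)$. Hence
$$
|E\zeta_i|\le(1+o(1))\,\kappa\lambda\int|G|\,w=(1+o(1))\,\frac{a_n}5.
$$

The first reading is clean. By Lemma 4(i), its conditional correlation with $M_w(Z_i)$ tends to zero, and the conditional variance of $M_w(Z_i)$ is $(1+o(1))w^2/3$. We also have $|G|\le bK/3$ and $3\kappa^2G^2/(4w^2)=\sigma^2K^2/3$. The conditional mean of $\zeta_i$ is $O(1)$. Therefore
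$$
\operatorname{Var}\zeta_i=(1+o(1))\,\frac{4\sigma^2}{3f(t_0)}\int K^2=(1+o(1))\,\frac{6\sigma^2}{5f(t_0)b}.
$$
Since $|M_w|\le w$, we have $E|\zeta_i|^3=O(b^{-2})$. The Berry–Esseen error for $\sum_i\zeta_i$ is thus $O((nb)^{-1/2})$, uniformly. Finally,
$$
\frac{(a_n-a_n/5)^2}{6\sigma^2/\{5nf(t_0)b\}}=\frac8{15}\,nf(t_0)\lambda^2\rho^2b^5=z^2.
$$
It follows that $\limsup_n\mathcal R(\hat\mu_n(t_0),a_n)\le\Phi(-z)$.

**Lower bound.** Fix $\lambda'\in(0,\lambda)$ and a smooth, compactly supported function $H$ with $H(0)>1$. Put $h(t)=a_nH((t-t_0)/b)$. Then $h=O(b^2)$, $h'=O(b)$ and $h''=O(1)$, and the $\beta$-Hölder constant of $h'$ is $O(b^{1-\beta})$. So $\pm h$ satisfy H3 for large $n$. We test $\mu=-h$ against $\mu=h$, with time measured from $U$.

The likelihood ratio of the first reading is $L^0=\exp\{2h(U)X(U)/\sigma^2\}$. Given the observation set and the first reading, the rest of the fragment generates the same filtration as its whitened path. That path has drift $\mp g$, where $g(s)=(h'+\rho h)(U+s)/\kappa$. Put
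$$
\bar a=\frac{\|h'+\rho h\|_\infty}{\kappa},\qquad s_1=\frac{\bar a^2}{2\lambda(\lambda-\lambda')},\qquad g^*(u)=\sup_{0\le s\le s_1}\frac{|(h'+\rho h)(u+s)|}{\kappa}.
$$
Then $\bar a=O(b)$ and $s_1=O(b^2)$. Hence $g^*(u)=|h'(u)|/\kappa+O(b^2)$, and $g^*$ vanishes outside an interval of length $O(b)$ around $t_0$.

Since $S(0)=1$, nothing is lost by waiting for the first reading. Apply Lemma 2 conditionally on that reading and the observation set. It gives
$$
V(r)\le E_0\big[L^0\,V_{g^*(U),\lambda'}(r/L^0)\big]=E\max(r,e^{\ell}),\qquad \ell=\log L^0+2g^*(U)\,\xi_{g^*(U),\lambda'}.
$$
Here the two terms of $\ell$ are independent given $U$, and $Ee^\ell=1$. Given $U$, the first term is Gaussian with variance $4h(U)^2/\sigma^2$ and mean minus half its variance. Combining this with (A.7) yields
$$
nE\ell\to-I/2,\qquad n\operatorname{Var}\ell\to I,\qquad nE|\ell|^3=O(nb^7)\to0,
$$
where
$$
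I=\lim_n nf(t_0)\int\Big(\frac{4h^2}{\sigma^2}+\frac{h'^4}{3\lambda'^2\kappa^4}\Big)
=\frac{15z^2}{8}\Big(4\int H^2+\frac{\lambda^2}{12\lambda'^2}\int H'^4\Big).
$$
By the central limit theorem and (A.4), the sum of the worst-case errors of any sequence of tests has lower limit at least
$$
E\min\big(1,e^{N(-I/2,\,I)}\big)=2\Phi(-\sqrt I/2).
$$
Since $h(t_0)>a_n$, the test $\mathbf 1\{\tilde\mu>0\}$ shows that
$$
\liminf_n\ \inf_{\tilde\mu}\mathcal R(\tilde\mu,a_n)\ge\Phi(-\sqrt I/2).
$$

Now let $\lambda'\uparrow\lambda$, and let $H$ approach $(1-|u|)_+^2$ by mollifying and then multiplying by a factor slightly above one. Then $\int H^2\to2/5$ and $\int H'^4\to32/5$, so
$$
I\to\frac{15z^2}8\Big(\frac85+\frac8{15}\Big)=4z^2.
$$
The lower limit is therefore at least $\Phi(-z)$, which matches the upper bound. ∎
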